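# Sharp Time Horizons for Inference in Multi-relational Network Autoregression without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series indexed by several networks are often highly persistent. The group tensor network autoregression of Ren, Zhu, Xu and Ma comes with least squares confidence intervals, but their justification assumes stability. We determine how far this assumption can be relaxed. Let $N$ be the number of series, $T$ the number of periods, and $R$ a bound on the sum of the absolute autoregressive coefficients of each series. We consider networks of comparable size, separated groups, nondegenerate regressors, Gaussian covariates, smooth sub-Gaussian noise, and $T\gtrsim\log N$. The intervals are asymptotically valid if $R=1$ and $T=o(\sqrt N)$, or if $R>1$ and $T\le(1-\delta)\log N/(2\log R)$. Both horizons are sharp for every number $q\ge2$ of networks. Beyond them, with $T$ polynomial in $N$ when $R=1$, we construct directed networks on which all memberships are recovered, yet the coverage falls below any prescribed positive level. The number of groups in these examples depends on that level but not on the sample size.

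## 1 Introduction

Network autoregressions explain a large panel of time series by a few network effects (Zhu et al., 2017), and latent groups allow these effects to vary across nodes (Zhu, Xu and Fan, 2025). Ren et al. (2026) brought both ideas to arrays whose $q$ dimensions each carry a network. For their group tensor network autoregression (GTNAR), they proved that least squares recovers the memberships and is asymptotically normal.

These results assume stability, which excludes shocks with permanent or growing effects. The boundary is easily reached. In Scenario 3 of the simulations of Ren et al., one block has coefficients $0.2$, $0.4$ and $0.4$, which sum to one. The reported coverage is nevertheless close to nominal in large samples.

Classical theory does not say whether this should be expected. For a single random walk, the $t$-statistic is not asymptotically normal (Dickey and Fuller, 1979). For many independent series, pooling restores normality, even with explosive roots (Levin, Lin and Chu, 2002; Shen and Pang, 2016). A network links the series, so it may or may not destroy the benefit of pooling.

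We show that the worst case is governed by the length of the panel. Write $N$ for the number of series and $R$ for the *gain*, a bound on the sum of the absolute autoregressive coefficients of each series. Under the assumptions of Section 4, which include $T\gtrsim\log N$, the answer is as follows for every fixed $\delta>0$.

| Gain | Intervals are valid on all networks | Coverage can be arbitrarily small |
|---|---|---|
| $R<1$ | every $T$ | never |
| $R=1$ | $T/\sqrt N\to0$ | $T/\sqrt N\to\infty$, with $\log T=O(\log N)$ |
| $R>1$ | $T\le(1-\delta)\dfrac{\log N}{2\log R}$ | $T\ge(1+\delta)\dfrac{\log N}{2\log R}$ |

There are three contributions. First, and most importantly, we construct the examples in the last column. They have Gaussian noise, large and well-separated groups, and out-degrees at most four. Second, we prove the matching positive result, with a Berry–Esseen bound for the oracle statistic under Gaussian noise. It places no condition on the spectrum, mixing or in-degrees of the networks. Third, we show that membership recovery needs no stability, so misclassification plays no part in the failure.

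Section 2 presents the model and related work, and Section 3 defines the estimator. Section 4 states the results, Section 5 describes the examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Group Tensor Network Autoregression

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, Frobenius and maximum absolute row sum norms. The $k$th coordinate vector is $e_k$, and $I_{\mathcal P}$ is the coordinate projection onto a set $\mathcal P$. Positive constants $c,C$ may change from line to line and do not depend on the sample size.

### 2.2 General Model in Tensor Form

Fix $q\ge2$. Network $l$ has $N_l$ nodes and a row-normalized adjacency matrix $W^{(l)}$ with zero diagonal. Every node follows at least one other node. Node $k$ of network $l$ belongs to the group $g_l(k)\in[G_l]$. Put $N=\prod_lN_l$.

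For a *cell* $i=(i_1,\dots,i_q)$, let $g(i)=(g_1(i_1),\dots,g_q(i_q))$ be its *block*. Starting from $\mathcal Y_0=0$, the model is
$$
Y_{i,t}=\sum_{l=1}^q\lambda^{(l)}_{g_l(i_l)}\big(\mathcal Y_{t-1}\times_lW^{(l)}\big)_i+\alpha_{g(i)}Y_{i,t-1}+\sum_{l=1}^qx^{(l)\top}_{i_lt}\zeta^{(l)}_{g_l(i_l)}+\varepsilon_{i,t},\tag{1}
$$
where $\times_l$ applies a matrix along dimension $l$. We abbreviate (1) to $Y_{i,t}=\mathcal X_{i,t}^\top\Theta_i+\varepsilon_{i,t}$. The vector $\mathcal X_{i,t}$ contains the $q$ network lags, the own lag and the covariates. In vector form,
$$
y_t=By_{t-1}+c_t+\varepsilon_t,
$$
where $c_t$ collects the covariate terms.

**Remark 1.** Assumption 5 of Ren et al. bounds $|\alpha_g+\sum_l\lambda^{(l)}_{g_l}|$ by a constant below one. Their proofs use it to bound $\|B\|_\infty$, which requires absolute values inside the sum. For instance, $q=2$, $\alpha=0$ and $\lambda^{(1)}=-\lambda^{(2)}=1$ give $B$ the eigenvalue $2$ on networks made of mutual pairs. We therefore read their condition as $R<1$.

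### 2.3 Comparisons with Existing Literature

**Nonstationary panels.** Besides the results for independent series cited above, Yu and Lee (2010) and Yu, de Jong and Lee (2012) give limit theory for spatial panels with particular unit root configurations. Magdalinos and Petrova (2025) obtain inference for all values of a scalar autoregressive root by replacing least squares with an instrumental estimator. We keep least squares, and let the networks and coefficients vary arbitrarily with the sample size.

**Finite-time analysis.** Simchowitz et al. (2018) bound the least squares error without mixing. The closest work is Zheng and Cheng (2021), who cover linearly restricted autoregressions, including network autoregression, with spectral radius at most $1+c/T$. They give error bounds rather than distributional approximations. We are not aware of an earlier matching threshold for worst-case coverage over networks.

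**Techniques.** Lemma 1 adapts the small-ball argument of these two papers. Our normal approximation uses Stein's method with integration by parts, as in Chatterjee (2009), Nourdin and Peccati (2009) and Bellec and Zhang (2023). That unit root biases accumulate under averaging is familiar from Im, Pesaran and Shin (2003). The difficulty here is to produce such a bias at the earliest possible time, within the product structure of (1).

## 3 Model Estimation

Let $\xi$ collect the group parameters. Following Ren et al., let $(\hat\xi,\hat{\mathcal G})$ be a global minimizer of
$$
Q(\xi,\mathcal G)=\sum_{i,t}(Y_{i,t}-\mathcal X_{i,t}^\top\Theta_i)^2
$$
over parameters and memberships. The group numbers $G_l$ are taken as known, and estimated labels are aligned with the true ones.

Given the memberships, (1) is a linear regression with $NT$ observations. Let $X$ be its design matrix under the true memberships, and put $M=X^\top X$ and $S=X^\top\varepsilon$. Let $\hat M$ be the Gram matrix under $\hat{\mathcal G}$, and let $\hat\sigma^2=Q(\hat\xi,\hat{\mathcal G})/(NT)$. For a deterministic vector $\eta\ne0$, define
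$$
t_n(\eta)=\frac{\eta^\top(\hat\xi-\xi)}{\hat\sigma(\eta^\top\hat M^{-1}\eta)^{1/2}},\qquad
t_n^{\rm or}(\eta)=\frac{\eta^\top M^{-1}S}{\sigma(\eta^\top M^{-1}\eta)^{1/2}}.
$$
Either statistic is set to zero if its Gram matrix is singular. The interval of Ren et al. with critical value $z$ covers $\eta^\top\xi$ when $|t_n(\eta)|\le z$.

## 4 Theoretical Properties

We consider sequences of models with $n\to\infty$, $N_l\asymp n$, and $T\ge c_0\log N$ for some $c_0>0$. The numbers $q$, $R$ and $G_l$, the covariate dimensions and the noise distribution are fixed. Everything else may depend on $n$, so the positive results are uniform. Put
$$
\ell=\log(NT)+T\max(\log R,0).
$$

**Assumption 1 (Gain).** For every block $g$, $|\alpha_g|+\sum_l|\lambda^{(l)}_{g_l}|\le R$. The covariate effects are bounded.

**Assumption 2 (Convexity).** For a constant $\tau>0$ and every cell $i$, $E(\mathcal X_{i,2}\mathcal X_{i,2}^\top)\succeq\tau I$.

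**Assumption 3 (Noise).** The $\varepsilon_{i,t}$ are i.i.d. and sub-Gaussian, with mean zero and variance $\sigma^2$. They have a bounded density $p$, and $\int_x^\infty yp(y)\,dy\le Cp(x)$ almost everywhere.

**Assumption 4 (Covariates).** The vector of all covariates at time $t$ is centered Gaussian with bounded variances. These vectors are i.i.d. over time and independent of the noise.

**Assumption 5 (Groups).** Every group contains at least a fixed fraction $c_\pi>0$ of its network. Any two groups $g\ne g'$ of network $l$ satisfy
$$
|\lambda^{(l)}_g-\lambda^{(l)}_{g'}|^2+|\zeta^{(l)}_g-\zeta^{(l)}_{g'}|^2+\max_{g_{-l}}|\alpha_{g,g_{-l}}-\alpha_{g',g_{-l}}|^2\ge c_{\rm gap},
$$
where $c_{\rm gap}\gg n(n+\ell)/(NT)$.

Assumption 1 gives $\|B\|_\infty\le R$ and allows any fixed $R>0$. Assumption 2 is the convexity condition of Ren et al. at the first period with nonzero lags. Assumptions 3 and 4 restrict the distributions more than their conditions do. The noise may be normal or uniform, for example, but not discrete. Assumption 5 allows every constant gap.

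### 4.1 Membership Estimation Consistency

Let $d(\hat\Theta,\Theta)=N^{-1}\sum_i|\hat\Theta_i-\Theta_i|^2$ be the pseudo distance of Ren et al.

**Theorem 1.** *Under Assumptions 1–5, $d(\hat\Theta,\Theta)=O_p\{(n+\ell)/(NT)\}$ and $\hat\sigma\to_p\sigma$. With probability tending to one, all memberships are recovered up to labels.*

Thus explosive dynamics do not affect the oracle property. What remains is the distribution of the oracle statistic.

### 4.2 Asymptotic Normality before the Horizon

Define
$$
\rho_n=\begin{cases}(NT)^{-1/2},&R<1,\\ T/\sqrt N,&R=1,\\ R^T/\sqrt N,&R>1,\end{cases}
\qquad\text{and}\qquad T_*=\frac{\log N}{2\log R}\ \text{ for }R>1.
$$

**Theorem 2.** *Suppose that Assumptions 1–5 hold, and let $\eta_n\ne0$ be any deterministic sequence.*

*(i) We have $t_n(\eta_n)\to_dN(0,1)$ in each of the following cases: $R<1$; $R=1$ and $T=o(\sqrt N)$; $R>1$ and $T\le(1-\delta)T_*$ for a fixed $\delta>0$.*

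*(ii) If the noise is Gaussian, then*
$$
\sup_z\big|P\{t_n^{\rm or}(\eta_n)\le z\}-\Phi(z)\big|\le C\rho_n,
$$
*and $t_n(\eta_n)\to_dN(0,1)$ whenever $\rho_n\to0$.*

Unlike the normality theorem of Ren et al., this result does not require $E(M)/(NT)$ to converge. The matrix $M$ may remain random in the limit, and its eigenvalues may have different orders.

### 4.3 Failure beyond the Horizon

**Theorem 3.** *Fix $q\ge2$, $R\ge1$, $z>0$ and $\epsilon>0$, and let $N_1=\dots=N_q=n$. Suppose that either*

*(a) $R=1$, $T/\sqrt N\to\infty$ and $\log T=O(\log N)$, or*

*(b) $R>1$ and $T\ge(1+\delta)T_*$ for a fixed $\delta>0$.*

*Then there are a sequence of models satisfying Assumptions 1–5 and a fixed vector $\eta$ such that*
$$
\limsup_{n\to\infty}P\{t_n(\eta)\ge-z\}\le\epsilon.
$$
*These models have standard normal noise and covariates, out-degrees at most four, and a constant $c_{\rm gap}$. Their number of groups may depend on $(q,R,\delta,z,\epsilon)$ but not on $n$. The target $\eta^\top\xi$ is a sum of self-momentum parameters, each equal to zero.*

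By Theorem 1, the memberships in these models are recovered exactly. The interval nevertheless reports a significantly negative momentum with asymptotic probability at least $1-\epsilon$. Neither the order $\sqrt N$ nor the constant $1/(2\log R)$ in Theorem 2 can therefore be improved.

## 5 Construction of the Examples

In this section $N_l=n$, and (a) or (b) of Theorem 3 holds. Put
$$
s_t^2=\sum_{0\le j<t}R^{2j},\qquad \Gamma=\sum_{t<T}s_t^2.
$$

### 5.1 Feedback Modules

A least squares estimate becomes biased when the noise in its numerator also drives its denominator. We arrange this with a small *core* and a large *audience*. The core receives a strong persistent signal, so its noise matters in the numerator. That noise is then accumulated and passed to the audience, so it also matters in the denominator. A twin of the core receives the opposite signal, which prevents the strong signal itself from reaching the audience.

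**Definition 1.** Fix $\gamma\in(0,1]$. A *feedback module* is a sequence of square matrices $H=H_n$, with sets $\mathcal P=\mathcal P_n$ of indices, that has the following properties.

**(F1)** $\|H\|_\infty\le R$. In each row, the nonzero off-diagonal entries are equal and number at most four. The *profile* of a row is the pair (diagonal entry, sum of off-diagonal entries). Rows in $\mathcal P$ have profile $(0,1)$, and the other rows have a fixed number of profiles.

**(F2)** For some $h=h_n>0$ and unit vectors $u,v,\pi,w$,
$$
h^{-1/2}I_{\mathcal P}H^k=u\pi^\top+\gamma\kappa(k/T)vw^\top+E_k,\qquad \frac1T\sum_{k=0}^T\|E_k\|_F^{2q}\to0.\tag{2}
$$
Here $u$ is orthogonal to $v$, $\pi$ and $w$. The inner products among $v,\pi,w$ converge, with $\langle\pi,v\rangle\to\varrho_1>0$ and $\langle\pi,w\rangle\to\varrho_2>0$. The fixed function $\kappa:[0,1]\to[0,1]$ is nondecreasing, right-continuous, and positive at some point below $1/q$.

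**(F3)** With $\nu^2=h^qT^2$, we have $NT/\nu^2\to0$ and $\nu^2\ell/(N\Gamma)\to0$.

In both examples below, $\mathcal P$ is the union of the core and the audience. Their normalized indicators are $v$ and $u$, respectively. A constant $c_*\in(0,1)$ limits the size of the module.

**Example 1 ($R>1$).** The nodes are a source $\star$, a chain $1,\dots,L$, twins $v_+,v_-$, and $n'=\lfloor c_*n/2\rfloor$ audience nodes. The core is $\{v_+\}$. The nonzero entries are
$$
H_{\star\star}=1,\quad H_{\star v_\pm}=\frac{R-1}2,\quad H_{1\star}=H_{k+1,k}=r\ \ (1\le k<L),\quad H_{v_\pm L}=\pm1,
$$
together with $H_{a\star}=1$ for each audience node $a$. The number $r$ is defined by $r^L=\gamma\sqrt{n'}$.

If $T\le\sqrt n$, fix $\theta$ with $1/\{q(1+\delta)\}<\theta<1/q$, and take $L=\lfloor\theta T\rfloor$. If $T>\sqrt n$, take $\theta=0$ and $L=\lceil\log n/\log R\rceil$. We treat these two subsequences separately.

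At gain one, a signal cannot be amplified in this way. The next example uses a larger core instead, and lets the signal enter it slowly.

**Example 2 ($R=1$).** Put $\phi_0=\max\{n^{-1/4},(\sqrt N/T)^{1/(2q)}\}$, and choose the integer $J$ so that $\phi=T2^{-J}\in[\phi_0,2\phi_0)$. Let $m$ be a power of two. The nodes are a source $\star$, a node $\diamond$, $n'$ audience nodes, and all triples
$$
(\pm,j,x),\qquad 0\le j\le J,\quad x\in\{0,1\}^{\log_2m}.
$$
A *shift* of $x$ deletes its first bit and appends a new bit. The rows of $H$ are as follows.

- For $j<J$, the node $(\pm,j,x)$ puts weight $1/4$ on $(\pm,0,x')$ and on $(\pm,j+1,x')$, for both shifts $x'$ of $x$.
- The node $(\pm,J,x)$ puts weight $\pm1$ on $\star$.
- We have $H_{\star\star}=1$ and $H_{\diamond\star}=m^{-1/2}$.
- Each audience node puts weight $1/3$ on each of $(+,0,x_0)$, $(-,0,x_0)$ and $\diamond$, for one fixed string $x_0$.

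The core consists of the $m-2$ nodes $(+,0,x)$ with nonconstant $x$. Define
$$
\tilde\pi=m^{-1/2}e_\star+\sum_{\pm,j,x}\frac{2^{-j-1}}m\,e_{(\pm,j,x)},\qquad n'=\Big\lfloor\frac{9m\phi^2}{4\gamma^2|\tilde\pi|^2}\Big\rfloor,\tag{3}
$$
and take the largest $m$ for which $n'\le c_*n/2$.

### 5.2 Embedding in the GTNAR Model

Take $K$ disjoint copies of a module. In copy $j$, let the nodes of $\mathcal P$ start a group $\mathcal P_j$, and group the other nodes by profile. Add four groups $O,D,F_+,F_-$, each with profile $(0,0)$. This gives $G$ groups. Take $c_*=1/(4G)$, and add *spare* nodes until there are $n$ nodes in groups of nearly equal size.

All $q$ networks are the same graph, defined as follows.

- A module node follows the nodes indicated by the off-diagonal entries of its row of $H$.
- Half of the spare nodes of each $\mathcal P_j$ follow a fixed node $f_+\in F_+$. The other half follow a fixed node $f_-\in F_-$.
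- Every node that follows nobody so far follows one node of $D$ other than itself.

Let $(\mathsf d_g,\mathsf o_g)$ be the profile of group $g$. Set $\iota(F_\pm)=\pm R$, and give the other groups distinct fixed values $\iota(g)\in[0,1/2]$. The parameters are $\zeta=0$, $\lambda^{(l)}_g=\mathsf o_g/q$, and
$$
\alpha_{g_1\cdots g_q}=\begin{cases}
q^{-1}\sum_l\mathsf d_{g_l},&\text{if no }g_l\text{ equals }O,\\
\iota(g),&\text{if }(g_1,\dots,g_q)\text{ is a permutation of }(g,O,\dots,O),\\
0,&\text{otherwise.}
\end{cases}\tag{4}
$$
The noise and covariates are independent standard normal variables. The target $\eta^\top\xi$ is the sum of the parameters $\alpha$ of the $K$ blocks $\mathcal P_j^q$.

The second line of (4) separates the groups. It also makes the network effects of each $\mathcal P_j$ so precisely estimable that they do not interfere with the target.

## 6 Concluding Remarks

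Under Assumptions 1–5, stability is unnecessary for recovering the groups. For least squares inference it can be replaced by a bound on $T$, and we have identified the sharp form of that bound.

The examples are directed and have hubs with order $n$ followers. We have not determined the horizon for undirected networks, or for contrasts of network effects alone. Theorem 3 concerns the usual intervals and does not exclude other valid procedures beyond the horizon. Instruments like those of Magdalinos and Petrova (2025) are a natural candidate.

## Appendix A Proof of Main Theorems

By rescaling, we take $\sigma=1$. The lemmas used here are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

Work on the event of Lemma 1(ii). For a candidate membership $\mathcal G$, take the common refinement of $\mathcal G$ and the true partition in each network. This divides the cells into a bounded number of nonempty product sets. Let $\mathbb L(\mathcal G)\subset\mathbb R^{NT}$ be spanned by the restrictions of each coordinate of $(\mathcal X_{i,t})$ to each of these sets.

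The Gram matrix of these spanning vectors is at least $cTI$. Its trace is $\sum_{i,t}|\mathcal X_{i,t}|^2$, whose logarithm is $O_p(\ell)$ by Lemma 1(i). Write $\Pi_{\mathcal G}$ for the projection onto $\mathbb L(\mathcal G)$. Order the observations by time and then by cell. Lemma 2 and a union bound over the $e^{O(n)}$ memberships give
$$
\max_{\mathcal G}|\Pi_{\mathcal G}\varepsilon|^2=O_p(n+\ell).
$$
Applying the same argument to the true membership alone gives
$$
\Lambda^2:=S^\top M^{-1}S=O_p(\ell).\tag{5}
$$

The vector $\mathbf d=(\mathcal X_{i,t}^\top(\hat\Theta_i-\Theta_i))_{i,t}$ lies in $\mathbb L(\hat{\mathcal G})$. Minimality gives $|\mathbf d|^2\le2\langle\mathbf d,\varepsilon\rangle$, so
$$
cNT\,d(\hat\Theta,\Theta)\le|\mathbf d|^2\le4|\Pi_{\hat{\mathcal G}}\varepsilon|^2=O_p(n+\ell).
$$

Suppose that two nodes $k,k'$ of network $l$ share an estimated group but not a true group. Their estimated parameter slices coincide. Summing over the remaining indices $i_{-l}$ gives
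$$
c_\pi^{q-1}c_{\rm gap}\frac N{N_l}\le\sum_{i_{-l}}|\Theta_{(k,i_{-l})}-\Theta_{(k',i_{-l})}|^2\le2N\,d(\hat\Theta,\Theta).
$$
By Assumption 5, this has probability tending to zero. Each estimated partition therefore refines the true one. As it has at most $G_l$ classes, the two are equal. On this event, $\hat\sigma^2=(|\varepsilon|^2-\Lambda^2)/(NT)\to_p1$. ∎

### A.2 Proof of Theorem 2

By Theorem 1, it suffices to study $t^{\rm or}=t_n^{\rm or}(\eta_n)$. We may assume $\rho_n\le1$. Let $p_0$ be the number of columns $X_a$ of $X$, and let $j$ index its $NT$ rows.

By Lemma 1(ii) and Assumption 5, $M\succeq c_1NTI$ with probability at least $1-C/(NT)$. Define
$$
\chi=\min\big\{1,\ (2-c_1NT\operatorname{tr}(M^{-1})/p_0)_+\big\},
$$
with $\chi=0$ when $M$ is singular. Then $P(\chi\ne1)\le C\rho_n$, and $M\succeq cNTI$ wherever $\chi>0$.

**Step 1. Integration by parts.** Let $\omega(x)=p(x)^{-1}\int_x^\infty yp(y)\,dy$ and $\omega_j=\omega(\varepsilon_j)$. These variables are bounded and have mean one. They equal one for Gaussian noise. Define the directional derivatives
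$$
D_a=\sum_j\omega_jX_{ja}\frac{\partial}{\partial\varepsilon_j}.
$$
The entry $X_{ja}$ does not depend on $\varepsilon_j$. Integrating by parts in each $\varepsilon_j$ therefore gives
$$
E(\mathbf c^\top S)=E\sum_aD_a\mathbf c_a\tag{6}
$$
for every locally Lipschitz vector function $\mathbf c$ that, together with its gradient, is polynomially bounded in the noise and covariates. The cutoff $\chi$ ensures this for the functions used below.

Put $U_{ab}=D_aX_b$. It vanishes when $X_b$ is a covariate column. Otherwise $X_{b,t}=A_by_{t-1}$ for a matrix with $\|A_b\|_\infty\le1$, and
$$
U_{ab,t}=\sum_{t'<t}A_bB^{t-1-t'}(\omega_{t'}\odot X_{a,t'}),
$$
where $\odot$ is the entrywise product. By Minkowski's inequality and Lemma 1(i), each entry has $L^2$ norm at most $C\sum_{t'<t}R^{t-1-t'}s_{t'}$. This is at most $C$, $Ct^{3/2}$ or $CtR^t$, according as $R<1$, $R=1$ or $R>1$.

Since $U_{ab,t}$ involves only noise from before time $t$, we have $E\langle U_{ab},\varepsilon\rangle^2=E|U_{ab}|^2$. Hence
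$$
\Delta:=\frac1{NT}\sum_{a,b}\big(|U_{ab}|+|\langle U_{ab},\varepsilon\rangle|\big)\quad\text{satisfies}\quad(E\Delta^2)^{1/2}\le C\rho_n.\tag{7}
$$

Let $\tilde M=X^\top\operatorname{diag}(\omega_j)X$ and $\Xi_a=M^{-1/2}(D_aM)M^{-1/2}$. Note that $D_aM=(D_aX)^\top X+X^\top D_aX$, and that $XM^{-1/2}$ has orthonormal columns. On $\{\chi>0\}$ we therefore have
$$
|D_aS-\tilde Me_a|\le NT\Delta,\qquad\|\Xi_a\|\le C\sqrt{NT}\,\Delta,\qquad|D_a\chi|\le C\sqrt{NT}\,\Delta.\tag{8}
$$
The last bound uses $D_a\operatorname{tr}(M^{-1})=-\operatorname{tr}(M^{-1}\Xi_a)$.

**Step 2. A bound on $\Lambda$ without logarithms.** Apply (6) with $\mathbf c=\chi^2M^{-1}S$. We have
$$
D_a(M^{-1}S)=M^{-1}D_aS-M^{-1/2}\Xi_aM^{-1/2}S.
$$
Also $\operatorname{tr}(M^{-1}\tilde M)\le C$ and $|M^{-1}S|\le C\Lambda/\sqrt{NT}$. By (8),
$$
E(\chi^2\Lambda^2)\le C+CE\Delta+CE(\Delta\chi\Lambda).
$$
The left side is finite, so (7) and the Cauchy–Schwarz inequality give
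$$
E(\chi^2\Lambda^2)\le C.\tag{9}
$$

**Step 3. Stein's equation.** Put $\beta=M^{-1}\eta_n/(\eta_n^\top M^{-1}\eta_n)^{1/2}$. Then $t^{\rm or}=\beta^\top S$ and $\beta^\top M\beta=1$. Differentiation gives
$$
D_a\beta=-M^{-1}(D_aM)\beta+\tfrac12\{\beta^\top(D_aM)\beta\}\beta,
$$
so $|M^{1/2}D_a\beta|\le\frac32\|\Xi_a\|$. On $\{\chi>0\}$ we have $|\beta|\le C/\sqrt{NT}$, and (8) yields
$$
\Big|\sum_aD_a\beta_a\Big|+\Big|\sum_a\beta_aD_a\chi\Big|\le C\Delta,\qquad
\Big|\sum_a\beta_aD_at^{\rm or}-\beta^\top\tilde M\beta\Big|\le C\Delta(1+\Lambda).
$$

The equation $f'(x)-xf(x)=1\{x\le z\}-\Phi(z)$ has a solution with $|f|\le1$ and $|f'|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.3). Apply (6) with $\mathbf c=\chi^2f(t^{\rm or})\beta$. Using (7), (9) and $P(\chi\ne1)\le C\rho_n$, we obtain
$$
|P(t^{\rm or}\le z)-\Phi(z)|\le C\rho_n+E\big(\chi^2|\beta^\top\tilde M\beta-1|\big).\tag{10}
$$
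For Gaussian noise $\tilde M=M$, which proves (ii).

**Step 4. General noise.** Let $X_{j\cdot}$ denote row $j$ of $X$. Then
$$
\beta^\top\tilde M\beta-1=\Big\langle\beta\otimes\beta,\ \sum_j(\omega_j-1)X_{j\cdot}\otimes X_{j\cdot}\Big\rangle.
$$
Apply Lemma 2 with noise $\omega_j-1$ and regressors $X_{j\cdot}\otimes X_{j\cdot}$. By the Cauchy–Schwarz inequality,
$$
(\beta^\top\tilde M\beta-1)^2\le O_p(\ell)\Big\{|\beta|^4+\sum_j(X_{j\cdot}\beta)^4\Big\}.
$$
Since $\sum_j(X_{j\cdot}\beta)^2=1$, the last sum is at most $|\beta|^2\max_j|X_{j\cdot}|^2$. By Lemma 1(i), the right side is $O_p\{s_T^2\ell^2/(NT)\}$.

This tends to zero in all three cases of (i), where $s_T^2$ is $O(1)$, $T$ and $O(N^{1-\delta})$, respectively. The integrand in (10) is bounded, so its expectation also tends to zero. Since $\rho_n\to0$, (i) follows. ∎

### A.3 Proof of Theorem 3

Use the model of Section 5.2 with the modules of Lemma 3. The constants $\gamma$ and $K$ are chosen in Step 4.

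**Step 1. The assumptions.** On blocks with no coordinate in $O$, the gain is at most $q^{-1}\sum_l(|\mathsf d_{g_l}|+|\mathsf o_{g_l}|)\le R$. On the second line of (4), it equals $R$ for $g=F_\pm$ and is otherwise at most $1/2+R/q\le R$. On the third line it is at most $R$.

At $t=2$, the own lag and the network lags of a cell average $\varepsilon_1$ over disjoint sets of at most four cells. Thus Assumption 2 holds with $\tau=1/4$. The distinct values $\iota(g)$ give a constant gap, and the other assumptions are immediate. By Theorem 1, it suffices to study $t_n^{\rm or}(\eta)$.

**Step 2. The limit for one module.** No node follows a node of $O$. The cells with no coordinate in $O$ therefore form a closed system. By (4), its transition matrix is
$$
\bar B=\frac1q\sum_{l=1}^qI\otimes\cdots\otimes\bar H\otimes\cdots\otimes I,\qquad\bar H=\operatorname{diag}(\mathsf d)+\operatorname{diag}(\mathsf o)W.
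$$
Here $\bar H$ occupies position $l$ and is restricted to the nodes outside $O$. It agrees with $H$ on the rows of each module.

The rows of $\bar H^k$ at the spare nodes of $\mathcal P_j$ vanish for $k\ge2$. Including them in (2) increases $\|E_0\|_F$ and $\|E_1\|_F$ by at most $\sqrt{n/h}$. By (F3), $(n/h)^q/T\to0$, so (2) also holds for $I_{\mathcal P_j}\bar H^k$.

Let $(k_1,\dots,k_q)$ be multinomial with $k$ trials and equal probabilities. Then $\bar B^k=E\bigotimes_l\bar H^{k_l}$. Put $\Psi(x)=u\pi^\top+\gamma\kappa(x)vw^\top$, so that $\|\Psi(x)\|_F\le2$. Expanding the tensor product and applying Jensen's inequality gives
$$
\Big\|h^{-q/2}I_{\mathcal P_j}^{\otimes q}\bar B^k-E\bigotimes_l\Psi(k_l/T)\Big\|_F^2\le C\sum_lE\big(\|E_{k_l}\|_F^2+\|E_{k_l}\|_F^{2q}\big).
$$
For each integer $k'\ge0$, we have $\sum_{k\ge0}P(k_l=k')=q$. By (2), the right side therefore sums to $o(T)$ over $k\le T$.

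If $k=\lfloor xT\rfloor$, then $k_l/T\to_px/q$. Since $\kappa$ is continuous almost everywhere, dominated convergence gives
$$
\frac1T\sum_{k<T}\big\|h^{-q/2}I_{\mathcal P_j}^{\otimes q}\bar B^k-\Psi(k/(qT))^{\otimes q}\big\|_F^2\to0.\tag{11}
$$

Let $Z_j$ be the column of $X$ for the momentum of the block $\mathcal P_j^q$, so that
$$
Z_{j,t}=\sum_{t'<t}I_{\mathcal P_j}^{\otimes q}\bar B^{t-1-t'}\varepsilon_{t'}.
$$
Replacing this kernel by its approximation in (11) changes $Z_j$ by a predictable vector with expected squared norm $o(\nu^2)$. It therefore changes $\langle Z_j,\varepsilon\rangle/\nu$ and $|Z_j|^2/\nu^2$ by $o_p(1)$.

For $A\subset[q]$, let $u_A$ be the tensor product with factor $v$ at the positions in $A$ and $u$ elsewhere. Let $\pi_A$ have factor $w$ at the positions in $A$ and $\pi$ elsewhere. The vectors $u_A$ are orthonormal, and
$$
\Psi(x)^{\otimes q}=\sum_A\{\gamma\kappa(x)\}^{|A|}u_A\pi_A^\top.
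$$

The Gaussian vectors $(\langle u_A,\varepsilon_t\rangle,\langle\pi_A,\varepsilon_t\rangle)_A$ are i.i.d. over $t$, and their covariance matrix converges. Let $(\mathcal U_A,\mathcal B_A)_A$ be a Brownian motion on $[0,1]$ with the limiting covariance. Define
$$
f_A(x)=\int_0^x\kappa\Big(\frac{x-y}q\Big)^{|A|}d\mathcal B_A(y),\qquad
\mathcal S=\sum_A\gamma^{|A|}\int_0^1f_A\,d\mathcal U_A,\qquad
\mathcal V=\sum_A\gamma^{2|A|}\int_0^1f_A^2.\tag{12}
$$
Realize the Gaussian vectors as linear images of Brownian increments. The step kernels converge in $L^2$, so the Itô isometry gives
$$
\big(\langle Z_j,\varepsilon\rangle/\nu,\ |Z_j|^2/\nu^2\big)_{j\le K}\to_d(\mathcal S_j,\mathcal V_j)_{j\le K}.\tag{13}
$$
The limits are independent copies of $(\mathcal S,\mathcal V)$, because the approximations for different modules use disjoint sets of cells.

The $l$th network lag on $\mathcal P_j^q$ has the same kernel as $Z_j$, with $k_l$ replaced by $k_l+1$. Its norm on that block is therefore $O_p(\nu)$.

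**Step 3. The other regressors are negligible.** Fix $j$ and $l$. For a coefficient vector $b$, let $b_\lambda$ be its entry for $\lambda^{(l)}_{\mathcal P_j}$. We claim that, uniformly in $b$,
$$
|b|\le O_p(1)\frac{|Xb|}{\sqrt{NT}},\qquad|b_\lambda|\le O_p(1)\frac{|Xb|}{\sqrt{N\Gamma}}.\tag{14}
$$
The first bound follows from Lemma 1(ii).

For the second, consider the cells $(k,o)$ whose $l$th coordinate $k$ is a spare node of $\mathcal P_j$ and whose other coordinates $o$ lie in $O^{q-1}$. The series $y^\pm_{o,t}=Y_{(f_\pm,o),t}$ are independent AR(1) processes with coefficients $\pm R$ and variances $s_t^2$. If $k$ follows $f_\pm$, then, with $\iota=\iota(\mathcal P_j)$,
$$
Y_{(k,o),t}=\iota Y_{(k,o),t-1}+q^{-1}y^\pm_{o,t-1}+\varepsilon_{(k,o),t}.
$$
Put $a_\pm=1/\{q(\pm R-\iota)\}$. Then $Y_{(k,o),t}-a_\pm y^\pm_{o,t}$ is an AR(1) process with coefficient $\iota\le1/2$, so it has bounded variance.

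Each other network lag of $(k,o)$ comes from a cell in which one coordinate of $o$ is replaced by a node of $D$. By (4), such a cell has zero momentum and receives only a white noise input. These lags therefore have bounded variance too.

Let $b_\alpha$ be the entry of $b$ for the momentum of the cells $(k,o)$. On these cells, $Xb$ equals $(b_\lambda+a_\pm b_\alpha)y^\pm_{o,t-1}$ plus a remainder of norm at most
$$
|b|\,O_p(\sqrt{NT})\le O_p(1)|Xb|.
$$
Since $a_+>0>a_-$, one of the two signs has $|b_\lambda+a_\pm b_\alpha|\ge|b_\lambda|$. For each sign, Chebyshev's inequality over the independent series gives $\sum_{k,o,t}(y^\pm_{o,t-1})^2\ge cN\Gamma$ with probability tending to one. Here we use that a nonnegative Gaussian quadratic form has variance at most twice its squared mean. This proves (14).

Let $\Pi$ project onto the columns of $X$ other than $Z_1,\dots,Z_K$. Among these columns, only the network lags and covariates of $\mathcal P_j$ meet the support of $Z_j$. The inner product of $Z_j$ with such a network lag is $O_p(\nu^2)$, by Step 2. Since $\zeta=0$, its inner product with a covariate column is, given the noise, centered normal with variance at most $(N/n)|Z_j|^2$. Thus (14) gives
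$$
|\Pi Z_j|=O_p(\nu)\Big(\frac\nu{\sqrt{N\Gamma}}+\frac1{\sqrt{nT}}\Big)=o_p(\nu/\sqrt\ell),
$$
by (F3) and $\ell=o(nT)$. By (5), $|\Pi\varepsilon|^2=O_p(\ell)$. With $Z=(Z_1,\dots,Z_K)$, it follows that
$$
Z^\top\Pi Z=o_p(\nu^2),\qquad Z^\top\Pi\varepsilon=o_p(\nu).\tag{15}
$$

**Step 4. Conclusion.** The block of $M^{-1}$ for the target parameters is $\{Z^\top(I-\Pi)Z\}^{-1}$. Their estimation error is this matrix times $Z^\top(I-\Pi)\varepsilon$. The columns $Z_j$ have disjoint supports, so (13) and (15) give
$$
t_n(\eta)\to_d\frac{\sum_{j\le K}\mathcal S_j/\mathcal V_j}{(\sum_{j\le K}1/\mathcal V_j)^{1/2}}.\tag{16}
$$

By Lemma 3, the law of $(\mathcal S,\mathcal V)$ does not depend on $c_*$, and hence not on $K$. By Lemma 4, we can choose $\gamma$ so that $E(\mathcal S/\mathcal V)<0$. The law of large numbers then shows that the right side of (16) tends to $-\infty$ almost surely as $K\to\infty$.

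Fix $K$ so large that this variable is at least $-z$ with probability at most $\epsilon$. In case (b), take $\gamma$ small enough and $K$ large enough for both subsequences in Example 1. The portmanteau theorem completes the proof. ∎

## Appendix B Technical Lemmas

**Lemma 1.** *Suppose that Assumptions 1–4 hold and $T\ge c_0\log N$.*

*(i) Each entry of $\mathcal X_{i,t}$ is sub-Gaussian with scale at most $Cs_t$.*

*(ii) With probability at least $1-C/(NT)$, every cell satisfies $\sum_t\mathcal X_{i,t}\mathcal X_{i,t}^\top\succeq cTI$.*

*Proof.* The terms in $y_t=\sum_{j<t}B^j(c_{t-j}+\varepsilon_{t-j})$ are independent and centered. Each entry of the $j$th term has sub-Gaussian norm at most $CR^j$. This gives (i).

For (ii), let $\mathcal F_t$ be generated by the noise and covariates up to time $t$. The vector $\mathcal X_{i,t}$ is the sum of an $\mathcal F_{t-2}$-measurable vector and an independent copy of $\mathcal X_{i,2}$.

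If independent variables have densities bounded by $C$, then every combination of them with a unit coefficient vector has density bounded by $\sqrt2C$ (Rudelson and Vershynin, 2015, Theorem 1.2). By Assumption 2, $b^\top\mathcal X_{i,2}$ therefore has a uniformly bounded density for all unit vectors $b$. Hence, for $a\ge1$,
$$
E\big[\exp\{-a(b^\top\mathcal X_{i,t})^2\}\mid\mathcal F_{t-2}\big]\le Ca^{-1/2}.
$$
Iterating over even $t$ and applying Markov's inequality gives
$$
P\Big\{\sum_t(b^\top\mathcal X_{i,t})^2\le T/a\Big\}\le e^T(Ca^{-1/2})^{\lfloor T/2\rfloor}.\tag{17}
$$

Let $C_1=1+2/c_0$. By (i), there is a constant $C_2$ such that $\sum_t|\mathcal X_{i,t}|^2\le Te^{2C_2T}$ with probability at least $1-e^{-C_1T}$. Take a net of the unit sphere with mesh $e^{-C_2T}/(2\sqrt a)$. It has at most $(6\sqrt a\,e^{C_2T})^{p_1}$ points, where $p_1$ is the dimension of $\mathcal X_{i,t}$.

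For a large constant $a$ and all large $T$, the union of the events (17) over the net has probability at most $e^{-C_1T}$. Outside the two exceptional events, $\sum_t(b^\top\mathcal X_{i,t})^2\ge T/(4a)$ for every unit $b$. Finally, take a union bound over cells and use $Ne^{-C_1T}\le1/(NT)$. ∎

**Lemma 2** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1). *Let $z_j$ be predictable vectors, and let $\epsilon_j$ be adapted, conditionally centered and conditionally sub-Gaussian with scale $\sigma_0$. Put $V=\sum_jz_jz_j^\top$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$
\Big|(I+V)^{-1/2}\sum_jz_j\epsilon_j\Big|^2\le\sigma_0^2\{\log\det(I+V)+2x\}.
$$

**Lemma 3.** *Fix $\gamma\in(0,1]$ and $c_*\in(0,1)$. Example 1 under (b), and Example 2 under (a), are feedback modules with at most $c_*n$ nodes for large $n$. The function $\kappa$ and the limiting inner products do not depend on $\gamma$ or $c_*$.*

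*Proof.* **1. Example 1.** For large $n$, the choice of $L$ gives $\log n/(2\log R)\le L\le\sqrt n$. Thus $1<r\le R$, which gives (F1). The bound on the number of nodes also follows.

Put $\tilde\pi=e_\star+\frac{R-1}2(e_{v_+}+e_{v_-})$. The rows of the twins cancel, so $e_\star^\top H=\tilde\pi^\top$ and $\tilde\pi^\top H=\tilde\pi^\top$. Each audience row of $H^k$ therefore equals $\tilde\pi^\top$ for $k\ge2$. The core row equals $r^L\tilde\pi^\top$ for $k\ge L+2$, and has norm at most $r^k$ for smaller $k$.

Take $h=n'|\tilde\pi|^2$, $\pi=w=\tilde\pi/|\tilde\pi|$ and $\kappa(x)=1\{x\ge\theta\}$. The errors $E_k$ are bounded and vanish for $k\ge L+2$. If $\theta=0$, then $L=o(T)$ and (2) follows. If $\theta>0$, then
$$
\sum_k\|E_k\|_F^{2q}\le C+C\sum_{k\le L+1}r^{2q(k-L)}\le C+\frac C{\log r}=O\Big(1+\frac L{\log n}\Big)=o(T).
$$
Here $\varrho_1=(R-1)/(2|\tilde\pi|)$ and $\varrho_2=1$. Finally, $h\asymp n$, $\ell=O(T)$ and $\Gamma\ge R^{2(T-2)}$, which give (F3).

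**2. Example 2.** Property (F1) holds by inspection. Apart from $\star$, loops occur only at the nodes $(\pm,0,x)$ with constant $x$, and these lie outside the core.

We have $\phi\to0$, $J\to\infty$, $J=O(\log N)$ and $|\tilde\pi|^2=(5/3+o(1))/m$. By (3), $n'\asymp n$ and $m\asymp\sqrt n/\phi=O(n^{3/4})$. There are thus $o(n)$ nodes outside the audience. Put
$$
h=\frac{n'|\tilde\pi|^2}9=(1+o(1))\frac{m\phi^2}{4\gamma^2}\asymp\phi\sqrt n\to\infty.
$$
Then $NT/\nu^2\asymp\sqrt N/(\phi^qT)\to0$. Since $\Gamma\asymp T^2$, we also have $\nu^2\ell/(N\Gamma)=O(\log N/\sqrt N)$. This proves (F3).

To prove (F2), read the row of a triple as one step of a Markov chain. The string is shifted by a fair bit. Independently, the level $j$ rises by one on heads and returns to zero on tails. One step after reaching level $J$, the chain is absorbed at $\star$ with its sign. Row $(\pm,0,x)$ of $H^k$ is therefore the transpose of
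$$
\pm p_ke_\star+\mu^\pm_{k,x},
$$
where $p_k$ is the probability of absorption by time $k$ and $\mu^\pm_{k,x}$ is the unabsorbed mass.

A run of $J$ heads is completed within $T$ tosses with probability at most $\phi$. It is first completed at toss $J$ with probability $2^{-J}$. It is first completed at a given toss in $(J,T]$ with probability $2^{-J-1}(1+O(\phi))$. Hence, uniformly in $k\le T$,
$$
p_k=k2^{-J-1}+O(J2^{-J}+\phi^2)=\phi\{k/(2T)+o(1)\}.\tag{18}
$$

Under $\mu^\pm_{k,x}$, the string is uniform on $\min(2^k,m)$ values and independent of the level. Thus
$$
|\mu^\pm_{k,x}|\le2^{-k/2}+m^{-1/2}.\tag{19}
$$
Before absorption, the level is the length of the current run of heads. The vector of unabsorbed masses by level is therefore within $O(2^{-k}+\phi)$ of $(2^{-j-1})_{0\le j\le J}$ in $\ell^1$.

Take $\pi=\tilde\pi/|\tilde\pi|$, $w=e_\star$ and $\kappa(x)=x$. By (18) and (19), the core rows of $h^{-1/2}H^k$ equal $\gamma(k/T)vw^\top$, up to a Frobenius error of at most $\sqrt{m/h}\,2^{-k/2}+o(1)$.

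In an audience row, the two absorbed masses cancel. For $k\ge2$, that row is the transpose of
$$
\tfrac13\big(\mu^+_{k-1,x_0}+\mu^-_{k-1,x_0}+m^{-1/2}e_\star\big).
$$
If $2^{k-1}\ge m$, this differs from $\tilde\pi/3$ by at most $Cm^{-1/2}(2^{-k}+\phi)$. For all smaller $k$, both the row and $\tilde\pi$ have norm $O(2^{-k/2})$. Since $n'/h\asymp m$, we conclude that
$$
\|E_k\|_F\le C\sqrt{n/h}\;2^{-k/2}+o(1)
$$
uniformly in $k\le T$. Together with (F3), this gives (2). The limiting inner products are $\varrho_1=\frac12\sqrt{3/5}$, $\varrho_2=\sqrt{3/5}$ and $\langle v,w\rangle=0$. ∎

**Lemma 4.** *For the variables in (12), $\mathcal S/\mathcal V$ and $1/\mathcal V$ are integrable, and $E(\mathcal S/\mathcal V)<0$ for all sufficiently small $\gamma>0$.*

*Proof.* Write $\mathcal B=\mathcal B_\emptyset$ and $\mathcal Q=\int_0^1\mathcal B^2$, so that $\mathcal V\ge\mathcal Q$. The Cameron–Martin formula $Ee^{-x\mathcal Q}=(\cosh\sqrt{2x})^{-1/2}$ shows that $\mathcal Q$ has all negative moments. This gives integrability.

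For $A\ne[q]$, the vector $u_A$ has a factor $u$, so it is orthogonal to every $\pi_{A'}$. Thus $\mathcal U_A$ is independent of all the $f_{A'}$, and its term contributes zero to $E(\mathcal S/\mathcal V)$. By dominated convergence,
$$
\lim_{\gamma\to0}\gamma^{-q}E(\mathcal S/\mathcal V)=E\Big(\mathcal Q^{-1}\int_0^1f_{[q]}\,d\mathcal U_{[q]}\Big).\tag{20}
$$

Write $\mathcal U_{[q]}=\varrho_1^q\mathcal B+\mathcal B'$ and $\mathcal B_{[q]}=\varrho_2^q\mathcal B+\mathcal B''$, where $(\mathcal B',\mathcal B'')$ is independent of $\mathcal B$. Every term involving $\mathcal B'$ or $\mathcal B''$ has conditional mean zero given $\mathcal B$. Hence (20) equals
$$
(\varrho_1\varrho_2)^qE\Big(\mathcal Q^{-1}\int_0^1\varphi\,d\mathcal B\Big),\qquad\varphi(x)=\int_{[0,x]}\mathcal B(x-y)\,\mu(dy).
$$
Here $\mu$ is the nonnegative measure on $[0,1]$ with distribution function $\kappa(y/q)^q$. By (F2), $\mu([0,1))>0$.

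We use the Gaussian duality formula $E(F\int\varphi\,d\mathcal B)=E\int\varphi(x)\mathsf D_xF\,dx$. It holds for adapted square-integrable $\varphi$ and $F\in\mathbb D^{1,2}$, where $\mathsf D$ is the Malliavin derivative (Nualart, 2006, Section 1.3). Since $\mathsf D_x\mathcal Q^{-1}=-2\mathcal Q^{-2}\int_x^1\mathcal B$, we obtain
$$
E\Big(\mathcal Q^{-1}\int_0^1\varphi\,d\mathcal B\Big)=-2\int_0^1\!\int_x^1\!\int_{[0,x]}E\Big\{\frac{\mathcal B(x-y)\mathcal B(x')}{\mathcal Q^2}\Big\}\,\mu(dy)\,dx'\,dx.\tag{21}
$$

For $0<x_1<x_2$, reflect the path after its first zero following $x_1$. This preserves both the law of $\mathcal B$ and the value of $\mathcal Q$. Paths with a zero in $[x_1,x_2]$ therefore contribute nothing to $E\{\mathcal B(x_1)\mathcal B(x_2)\mathcal Q^{-2}\}$. The remaining paths have positive probability, and on them the product is positive. The expectation is thus strictly positive, so (21) is strictly negative. ∎
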